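# Cramér's Theorem for Sums of Functions of Multinomial Frequencies and the Effect of Heavy Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sums of functions of the cell frequencies of a multinomial distribution whose cell probabilities do not exceed $1/2$. Under a Bernstein-type moment condition on the Poissonized summands we prove a non-asymptotic Cramér expansion, in a zone determined by that condition alone. The cell probabilities enter through an explicit additional remainder. This remainder vanishes when the cells are comparable, and examples show that the order of its main part is attained. We apply the expansion to count statistics and to power divergence statistics. For power divergences with comparable cells and expected frequencies bounded away from zero, the zone obtained has the largest possible order within the range $o(\sqrt N)$, where $N$ is the number of cells.

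**Key words and phrases.** Cramér series, count statistics, large deviations, multinomial distribution, power divergence statistics, saddle point.

**MSC (2020):** 60F10, 62E20, 62G20

## 1. Introduction

Let $n$ particles be thrown independently into $N$ cells, cell $m$ being chosen with probability $p_m>0$. Let $\eta_m$ be the number of particles in cell $m$. We consider
$$R_N=\sum_{m=1}^N h_m(\eta_m).\tag{1.1}$$
The real kernels $h_m$ may depend on $n$ and $N$. They may also be random, in which case they are independent of one another and of the frequencies. Examples are the power divergence statistics (PDS) of Cressie and Read (1984), which include the chi-square and log-likelihood ratio statistics, and the number $\mu_r$ of cells holding exactly $r$ particles. Our subject is the ratio of the tail of the standardized statistic to the normal tail.

Two general expansions of this ratio are available. The first is due to Sirazhdinov et al. (1989) and Ivchenko and Mirakhmedov (1995). It holds for $x=o(\sqrt N)$, but needs $n\asymp N$, $Np_{\max}=O(1)$ and exponential moments. The second is Theorem 2.2 of Mirakhmedov (2022), a revision of Mirakhmedov (2020). It concerns non-negative kernels satisfying a cumulant condition of order $\nu\ge0$ and a mixed moment condition. It is stated for
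$$x=o(\Upsilon_n),\qquad \Upsilon_n=\min\big(W^{1/(1+2\nu)},\,k_n^{1/2}\big),\qquad\text{with remainder }O\big((1+x)/\Upsilon_n\big).\tag{1.2}$$
Here $W$, defined in (2.1), plays the part of $\sqrt N$. The number $k_n=o(1/p_{\max})$ is limited further by the mixed moment condition. In the applications made there it confines $x$ to $o(n^{1/4})$ at best.

Among related results, Gamboa et al. (2012) give logarithmic asymptotics for conditioned sums, and Yu and Miao (2025) do so for the chi-square statistic. Klein et al. (2019) and Mirakhmedov (2026) bound the absolute error of the normal approximation. Liu et al. (2026) obtain Cramér expansions of fixed order for dependent variables with boundedly supported Stein kernels.

We assume $p_{\max}\le1/2$ and the moment version of the cumulant condition. Theorem 2.1 then gives an expansion in the whole zone $x\le cW^{1/(1+2\nu)}$. It needs neither non-negativity nor the mixed moment condition, and $k_n$ does not appear. The remainder is $O((1+x)(W^{-1}+\mathcal E))$, where $\mathcal E$ is an explicit contribution of the cells of large probability. If $\min(n,N)p_{\max}=O(1)$, then $\mathcal E=0$, and Theorem 2.2 has the form of the classical theorem for independent summands, for any ratio $n/N$. Proposition 2.1 shows that $\mathcal E$ cannot be omitted in general. Example 2.1 shows that the passage from cumulants to moments is needed, because the earlier statement can fail under the cumulant condition.

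The proof uses Cramér's (1938) conjugate distributions with two parameters, as in the double saddle point method (Skovgaard, 1987), and truncation in the manner of Linnik (1961). It also uses Bartlett's (1938) formula for a conditional characteristic function, applied to urn models by Holst (1979), and a differential equation for this function in the manner of Tikhomirov (1980). The additional step is to delete the kernels of the largest cells. Their frequencies then stay exactly Poisson after conjugation, and this supplies the decay of the characteristic function for arbitrary cell probabilities. The deleted kernels are restored at the end.

Section 2 states the general results. Sections 3 and 4 treat PDS and count statistics. Section 5 contains the proofs, and the Appendix quotes two classical inequalities.

Below, $\lambda_m=np_m$, and $\xi_m\sim Poi(\lambda_m)$ are independent of one another and of the kernels. We write $p_{\max}$ and $p_{\min}$ for the extreme cell probabilities, $\Phi$ for the standard normal distribution function, and $\|\cdot\|_q$ for the $L^q$ norm. The letters $c,C$ denote positive constants.

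## 2. General Results

Set $f_m=h_m(\xi_m)-Eh_m(\xi_m)$ and
$$A_N=\sum_m Eh_m(\xi_m),\qquad \tau_n=\frac1n\sum_m Ef_m\xi_m,\qquad g_m=f_m-\tau_n(\xi_m-\lambda_m),$$
$$\tilde\sigma_N^2=\sum_m Ef_m^2,\qquad \sigma_N^2=\sum_m Eg_m^2=\tilde\sigma_N^2-n\tau_n^2 .$$
We assume $\sigma_N>0$. For a number $V\ge\tilde\sigma_N/\sqrt n$ put
$$W=\frac{\sigma_N^3}{V\tilde\sigma_N^2},\qquad 
\mathfrak m_s=\max\Big\{\frac1{V^2}\max_mE|f_m|^s,\ \frac1{\tilde\sigma_N^2}\sum_mE|f_m|^s\Big\}.\tag{2.1}$$

**Condition (A).** $2\le\Upsilon\le W$, and $\mathfrak m_s\le s!\,V^2(\sigma_N/\Upsilon)^{s-4}$ for all integers $s\in[4,\Upsilon^2]$.

**Condition (B$_\nu$)**, where $\nu\ge0$. $\mathfrak m_s\le (s!)^{1+\nu}V^{s-2}$ for all integers $s\ge4$.

We have $s!\le24s^{s-4}$ and $W\le\sigma_N/V$. Hence (B$_\nu$) implies (A) with $V$ replaced by $24^{\nu/2}V$ and with
$$\Upsilon=24^{-\nu/2}W^{1/(1+2\nu)},\tag{2.2}$$
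provided this number is at least 2.

Let $X\ge1$ be the largest deviation of interest, and put
$$\omega=\frac{|\tau_n|\sqrt n}{\sigma_N}X+\frac{X^2}W,\qquad q_m=p_m\omega^2 .$$
Call cell $m$ *heavy* if $q_m>1$, and *light* otherwise. Roughly, a deviation of size $X$ may move the frequency of a heavy cell by more than one standard deviation. Define
$$\mathcal E=\frac1{\sigma_N}\sum_{m\ \rm heavy}\big(Vq_m+\|f_m\|_{q_m}\big)+\sqrt{\frac V{\sigma_N}}\;\mathbf 1\{2p_{\max}\tilde\sigma_N^2>\sigma_N^2\}.\tag{2.3}$$
Let $\zeta_m$ be the variable $\sigma_N^{-1}f_m\mathbf 1\{|f_m|\le\sigma_N\Upsilon\}$ minus its mean. Put
$$I(x)=\sup_{z,\theta\in\mathbb R}\Big[zx-\ln E\exp\Big\{z\sum_{m\ \rm light}\zeta_m+\theta\sum_{m=1}^N(\xi_m-\lambda_m)\Big\}\Big].\tag{2.4}$$

**Theorem 2.1.** There are absolute constants $c,C$ with the following property. Let $p_{\max}\le1/2$, let (A) hold, and let $1\le X\le c\Upsilon$. Then $I$ extends analytically to the disc $|x|<4X$. In this disc the power series $M(x)=I''(0)x^2/2-I(x)$ satisfies $|M(x)|\le C|x|^3/W$. For $0\le x\le X$,
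$$\left|\ln\frac{P\{R_N>A_N+x\sigma_N\}}{1-\Phi(x)}-M(x)\right|\le C(1+x)\Big(\frac1W+\mathcal E\Big).\tag{2.5}$$

Replacing $h_m$ by $-h_m$ gives the same bound for $P\{R_N<A_N-x\sigma_N\}$, with $M(-x)$ in place of $M(x)$. We state right tails only.

**Corollary 2.1.** Let $p_{\max}\le1/2$ and let (A) hold. If $x\to\infty$ and $x=o(\Upsilon)$, then $\ln P\{R_N>A_N+x\sigma_N\}\sim-x^2/2$.

The coefficient of $x^{j+3}$ in $M$ is a function of the joint cumulants, up to order $j+3$, of the two sums in (2.4). Let $\mu_{jn}$ be its value when the first sum is replaced by $\sum_{m=1}^N f_m/\sigma_N$. Solving the saddle point equations term by term gives
$$\mu_{0n}=\frac{\sum Eg_m^3}{6\sigma_N^3},\qquad 
\mu_{1n}=\frac{\sum\big(Eg_m^4-3(Eg_m^2)^2\big)}{24\sigma_N^4}-\frac{\big(\sum Eg_m^3\big)^2}{8\sigma_N^6}-\frac{\big(\sum Eg_m^2(\xi_m-\lambda_m)\big)^2}{8n\sigma_N^4}.$$
The last term is absent from the Cramér series of the independent sum $\sum g_m$.

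**Theorem 2.2.** Let (B$_\nu$) hold and let $\min(n,N)p_{\max}\le c_0$. There are $c,C$, depending only on $\nu$ and $c_0$, such that for $W\ge C$ and $0\le x\le cW^{1/(1+2\nu)}$,
$$P\{R_N>A_N+x\sigma_N\}=(1-\Phi(x))\exp\Big\{\sum_{0\le j<1/\nu}\mu_{jn}x^{j+3}\Big\}\Big(1+O\Big(\frac{1+x}W\Big)\Big).\tag{2.6}$$
For $\nu=0$ the sum is a convergent series, and $|\mu_{jn}|\le(C/W)^{j+1}$.

The case $\nu=0$, $V\asymp1$, $\sigma_N^2\asymp n\asymp N$ gives the expansion of Ivchenko and Mirakhmedov (1995).

**Remark 2.1.** We have $\mathcal E=0$ whenever $2p_{\max}\tilde\sigma_N^2\le\sigma_N^2$ and
$$X\le\tfrac12\min\Big\{\frac{\sigma_N}{|\tau_n|\sqrt{np_{\max}}},\ W^{1/2}p_{\max}^{-1/4}\Big\}.\tag{2.7}$$
If $\sigma_N\asymp\tilde\sigma_N$ and $p_{\max}\to0$, this covers the whole zone (1.2). One may also replace $h_m(k)$ by $h_m(k)-\tau_nk$, which changes $R_N$ by a constant and makes $\tau_n=0$. So if the variables $g_m$ satisfy (B$_\nu$) with $\nu\ge1/2$, then $\mathcal E=0$ throughout $x\le cW^{1/(1+2\nu)}$, for all cell probabilities with $p_{\max}\le1/2$.

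The next statement shows that the sum in (2.3) has the right order, for either term of $\omega$.

**Proposition 2.1.** Fix $\nu\ge0$ and $a\in\{0,1\}$. Let $n\to\infty$, let $p\le1/4$ with $np$ an integer, and let $x=o(n^{1/(2+4\nu)})$. Suppose that $q=p(ax+x^2/\sqrt n)^2\ge\ln^2n$. Then there are models with $p_{\max}=p$, and kernels satisfying (B$_\nu$) with $V\asymp1$ and $W\asymp\sqrt n$, for which, with $X=x$,
$$\ln\frac{P\{R_N>A_N+x\sigma_N\}}{1-\Phi(x)}-M(x)\asymp x\,\mathcal E\asymp\frac{x\,q^{1+\nu}}{\sqrt n}.$$

For instance, take $\nu=a=1$, $p\sim1/\ln n$ and $x=n^{1/8}$. The tail ratio tends to infinity, although $x=o(W^{1/3})$. Thus $k_n$ cannot simply be deleted from (1.2).

**Remark 2.2.** The cumulant condition of Mirakhmedov (2022) is
$$|\mathcal C_s(f_m)|\le(s!)^{1+\nu}V_n^{s-2}Ef_m^2,\tag{2.8}$$
where $\mathcal C_s$ is the cumulant of order $s\ge3$. Put $V_1=\max(V_n,\max_m\|f_m\|_2)$. The moment–cumulant formula gives $|Ef_m^s|\le2^s(s!)^{1+\nu}V_1^{s-2}Ef_m^2$, and odd absolute moments follow by the Cauchy–Schwarz inequality. Hence (2.8) for all $s$ implies (B$_\nu$) with $V=C\max(V_1,\tilde\sigma_N/\sqrt n)$. If (2.8) is known only for $s\le k_n$, one gets (A) with the further limit $\Upsilon^2\le k_n-1$.

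The requirement $V\ge\tilde\sigma_N/\sqrt n$ costs only a constant factor when the $h_m(0)$ are non-random. Indeed, comparison with an independent copy then gives $Ef_m^2\le2\sqrt{2\lambda_m}\|f_m\|_4^2$. So $\mathfrak m_4\le24V^2$ forces $\tilde\sigma_N\le14V\sqrt n$.

The remaining difference between the two conditions is the case $V_n=o(\max_m\|f_m\|_2)$. There the earlier statement can fail.

**Example 2.1.** Let $p_m=1/N$, $n=N^3$ and $\lambda=N^2$. Put $h_m(k)=k$ for $k>\lambda$. For $k\le\lambda$, let $h_m(k)$ be an independent $Poi(\lambda)$ variable conditioned to be at most $\lambda$. All hypotheses of Theorem 2.2 of Mirakhmedov (2022) hold with $\nu=1$, $V_n=1$ and $k_n=N^{9/20}$. That theorem asserts that the tail ratio at $x=N^{1/5}$ tends to 1. We show in Section 5 that it tends to 0.

## 3. Application to the Power Divergence Statistics

For fixed $d>-1$ the PDS is $CR_N(d)=\sum_m\lambda_m\phi_d(\eta_m/\lambda_m)$, where
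$$\phi_d(u)=\frac{2\,(u^{d+1}-(d+1)u+d)}{d(d+1)},\qquad \phi_0(u)=2(u\ln u-u+1).$$
Write $P_d(x)=P\{CR_N(d)>A_N+x\sigma_N\}$. Put $\Upsilon_d(B,\lambda)=\sqrt B$ for $d\le0$, and
$$\Upsilon_d(B,\lambda)=\min\Big\{\sqrt B,\ \big(\sqrt B\,\lambda^d\ln^{1+d}(e+B/\lambda)\big)^{1/(1+2d)}\Big\}\quad\text{for }d>0.$$

**3.1. Sparse and dense models.**

**Theorem 3.1.** Let $np_{\min}\ge c_0>0$ and $p_{\max}\to0$, and put $\Upsilon_d=\Upsilon_d(N,np_{\min})$.

(i) For $0\le x\le c\min\{\Upsilon_d,\ (N/p_{\max})^{1/4},\ (n/(Np_{\max}))^{1/2}\}$,
$$P_d(x)=(1-\Phi(x))e^{M(x)}\Big(1+O\Big(\frac{1+x}{\sqrt N}\Big)\Big),\qquad|M(x)|\le\frac{Cx^3}{\sqrt N}.\tag{3.1}$$
If $Np_{\max}=O(1)$, this holds for $0\le x\le c\Upsilon_d$.

(ii) If $x\to\infty$ and $x=o(\Upsilon_d)$, then $\ln P_d(x)\sim-x^2/2$. If $d>0$, $x/\Upsilon_d\to\infty$ and $x=o(\sqrt N)$, then $\ln P_d(x)=o(x^2)$.

Take equal cells, for example. For $n\ge N^2$ the zone is $c\sqrt N$ for every $d$, against $o(N^{1/6})$ in Mirakhmedov (2022). For $n\asymp N$ and $d>0$ it is $cN^{1/(2+4d)}(\ln N)^{(1+d)/(1+2d)}$, against $o(\min(N^{1/6},N^{1/(2+4d)}))$. By (ii), this order cannot be increased.

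**3.2. The very sparse model.**

**Theorem 3.2.** Let $p_m=1/N$, $\lambda=n/N\le1$ and $n\lambda\to\infty$. Then (3.1), with $\sqrt{n\lambda}$ in place of $\sqrt N$, holds for $0\le x\le c\Upsilon_d(n\lambda,1)$. Here $M$ is formed from the equivalent kernel $(k^{1+d}-k)/d$, read as $k\ln k$ for $d=0$.

The earlier result requires $n\lambda^3\to\infty$. For $d\le0$ its zone is $o(\min(n^{1/4},\sqrt{n\lambda^3}))$, against $c\sqrt{n\lambda}$ here.

## 4. Application to the Count Statistics

**Theorem 4.1.** Fix $r\ge0$ and let $\mu_r=\sum_m\mathbf 1\{\eta_m=r\}$. Suppose that $c_1\le Np_m\le c_2$ for all $m$, and that $\sigma_N\to\infty$. Then for $0\le x\le c\sigma_N$,
$$P\{\mu_r>A_N+x\sigma_N\}=(1-\Phi(x))\exp\Big\{\sum_{j\ge0}\mu_{jn}x^{j+3}\Big\}\Big(1+O\Big(\frac{1+x}{\sigma_N}\Big)\Big).$$

No further condition on $n/N$ is needed. This removes the limits $n^{1/4}$ and $(N^2/n)^{1/4}$ that appear in Mirakhmedov (2022) for $n/N\to0$ and $n/N\to\infty$. The order of the remainder cannot be improved, because $\mu_r$ is integer-valued. For $r=0$ and equal cells, a result of this kind also follows from the representation of $\mu_0$ as a sum of independent indicators (Vatutin and Mikhailov, 1982).

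## 5. Proofs

Dividing the kernels and $V$ by $\sigma_N$, we assume $\sigma_N=1$. Number the cells so that $p_1\ge p_2\ge\dots$, and write $p(B)=\sum_{m\in B}p_m$. Put
$$D=\tilde\sigma_N,\quad\rho=\tau_n\sqrt n,\quad\delta=1/W=VD^2,$$
$$Y_m=\xi_m-\lambda_m,\quad S=\sum_mY_m,\quad\ell_m=\sqrt{\lambda_m},\quad\bar\ell_m=1+\ell_m .$$
Until Theorem 2.1 is proved, $c$ denotes the constant of that theorem. It is chosen last, and the other constants do not depend on it. We have
$$D^2=1+\rho^2,\qquad D\le V\sqrt n,\qquad VX\le\delta X\le c,\qquad\omega=|\rho|X+\delta X^2\le2DX.\tag{5.1}$$
The variable $R_N-A_N$ has the law of $\sum f_m$ under $P^*=P(\cdot\mid S=0)$, and $P\{S=0\}\asymp n^{-1/2}$.

Let $k_0=\lfloor\Upsilon^2\rfloor$, $f_m'=f_m\mathbf 1\{|f_m|\le\Upsilon\}$ and $f_m''=f_m-f_m'$, so that $\zeta_m=f_m'-Ef_m'$. For $s>k_0$ we have $E|f_m'|^s\le\Upsilon^{s-k_0}E|f_m|^{k_0}$ and $k_0!\,\Upsilon^{2(s-k_0)}\le s!$. Hence the $f_m'$ obey the moment bounds of (A) for all $s\ge4$. Put $a_m=E\zeta_m^4e^{\Upsilon|\zeta_m|/4}$. Expanding the exponential gives
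$$a_m\le CV^4,\qquad\sum_m a_m\le CV^2D^2,\tag{5.2}$$
and the same holds with $f_m'$ in place of $\zeta_m$. By Markov's inequality, for fixed $i\le k_0$,
$$\sum_mE|f_m|^i\mathbf 1\{|f_m|>\Upsilon\}\le V^2D^2\Upsilon^{i+4}k_0!\,k_0^{-k_0}\le C_iV^2D^2e^{-\Upsilon^2/2}.\tag{5.3}$$
For a light cell put $b_m^2=E\zeta_m^2+a_m/V^2+V^2q_m$. By (5.1) and (5.2), with sums over the light cells,
$$b_m\le CV,\qquad\sum b_m^2\le CD^2,\qquad\sum b_m\ell_m\le CD\sqrt n,\qquad\sum b_m\ell_m\bar\ell_m\le CVn.\tag{5.4}$$
Finally, for complex $z,\theta$ let
$$G_m(\theta)=\exp\{\theta\xi_m-\lambda_m(e^\theta-1)\},\qquad\varphi_m(z,\theta)=Ee^{z\zeta_m}G_m(\theta).$$

**Lemma 5.1.** For each $\alpha\ge1$ there are $\varepsilon_\alpha\in(0,1)$ and $C=C_\alpha$ with the following property. Let cell $m$ be light. Consider the convex set of $(z,\theta)$ with
$$|\mathrm{Re}\,z|\le8X,\quad|z|\le\varepsilon_\alpha/V,\quad\theta=\theta_1+iv,\quad|\theta_1|\le\alpha\omega/\sqrt n,\quad v\in\mathbb R,\ |v|\le\min(\pi,1/\ell_m).$$
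On this set $|\varphi_m-1|\le C|z|b_m\le1/2$. Moreover, $\kappa_m=\ln\varphi_m$ satisfies
$$|\partial_z\kappa_m|\le Cb_m,\qquad|\partial_z^2\kappa_m|\le Cb_m^2,\qquad|\partial_z^3\kappa_m|\le CVb_m^2,$$
and, for $i,j\ge1$ and derivatives of total order at most 3,
$$|\partial_\theta^j\kappa_m|\le C|z|b_m\ell_m\bar\ell_m^{\,j-1},\qquad|\partial_z^i\partial_\theta^j\kappa_m|\le CV^{i-1}b_m\ell_m\bar\ell_m^{\,j-1}.$$

**Proof.** We drop the index $m$. Since $\omega/\sqrt n\le2VX$ and $\ell\omega/\sqrt n=\sqrt q\le1$, we have $|\theta|\bar\ell\le C$. Also
$$E|G(\theta)-1|^2=\exp\{\lambda|e^\theta-1|^2\}-1 .$$
Hence $\|G\|_2\le C$, and Cauchy's formula on circles of radius $1/\bar\ell$ gives $\|\partial_\theta^jG\|_2\le C\ell\bar\ell^{\,j-1}$.

As $16X\le\Upsilon/4$, we have $E\zeta^2e^{16X|\zeta|}\le eE\zeta^2+(16X)^2a\le Cb^2$. Thus $\|\zeta^ie^{z\zeta}\|_2\le CV^{i-1}b$ for $i=1,2$, and $\|e^{z\zeta}-1\|_2\le C|z|b$. Write $\varphi=1+E(e^{z\zeta}-1)G$. The Cauchy–Schwarz inequality gives all the asserted bounds with $\varphi$ in place of $\kappa$, except those for $\partial_z^2$ and $\partial_z^3$.

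For these two, note that $|G(\theta)|\le C|G(\theta_1)|$, because $\lambda(v^2+|\theta_1v|)\le C$. Now let $G=G(\theta_1)$. For $0\le j,k\le2$,
$$EG^j\bar G^k=\exp\big\{\lambda\big(e^{j\theta_1+k\bar\theta_1}-1-j(e^{\theta_1}-1)-k(e^{\bar\theta_1}-1)\big)\big\}=1+O(q).$$
Therefore $E|G-1|^2+E|G-1|^4\le Cq$. By Young's inequality,
$$\zeta^2e^{8X|\zeta|}|G-1|\le V^{-2}\zeta^4e^{16X|\zeta|}+V^2|G-1|^2,$$
$$|\zeta|^3e^{8X|\zeta|}|G-1|\le V^{-1}\zeta^4e^{16X|\zeta|}+V^3|G-1|^4 .$$
Together with $E|\zeta|^ie^{8X|\zeta|}\le CV^{i-2}b^2$, this gives $|\partial_z^i\varphi|\le CV^{i-2}b^2$ for $i=2,3$.

The products of derivatives that arise on differentiating $\ln\varphi$ obey the same bounds, since $b\le CV$, $|z|V\le1$ and $\ell\le\bar\ell$. ∎

Integrate along the segment from the origin and use (5.4). For sums over any light cells to which the lemma applies at $(z,\theta)$, we get
$$\begin{aligned}
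\sum|\partial_z^2\kappa_m-E\zeta_m^2|&\le CV(D^2|z|+D\sqrt n|\theta|),\\
\sum|\partial_z\partial_\theta\kappa_m-E\zeta_mY_m|&\le CV(D\sqrt n|z|+n|\theta|),\\
\sum|\partial_\theta^2\kappa_m|&\le CVn|z|.
\end{aligned}\tag{5.5}$$

Let $\mathcal H$ be the set of heavy cells. Let $H$ be either $\mathcal H$ or $\mathcal H\cup\{1,2\}$, and let $L$ be its complement. Put $T=\sum_{m\in L}\zeta_m$ and
$$F(z,\theta)=Ee^{zT+\theta S}=e^{n(e^\theta-1-\theta)}\prod_{m\in L}\varphi_m,\qquad K=\ln F,\qquad I_H(x)=\sup_{z,\theta\in\mathbb R}(zx-K).$$
Thus $I=I_{\mathcal H}$. Subscripts on $K$ denote derivatives. Put also
$$\gamma=\delta+\sum_{m\in\mathcal H}(Vq_m+\|f_m\|_{q_m}).$$

**Lemma 5.2.** For complex $|z|\le8X$ the equation $K_\theta(z,\theta)=0$ has an analytic solution $\theta(z)$, real for real $z$, with $|\theta(z)|\le C\omega|z|/(X\sqrt n)$. The function $\Lambda(z)=K(z,\theta(z))$ satisfies $\Lambda(0)=\Lambda'(0)=0$ and
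$$\Lambda''(z)=1+O(\delta X),\qquad\Lambda''(z)=\Lambda''(0)+O(\delta|z|),\qquad\Lambda''(0)=1+O(\gamma/X).\tag{5.6}$$
Moreover,
$$D^2p(H)\le4/3,\qquad\gamma\le31X^2/\Upsilon.\tag{5.7}$$

**Proof.** By (5.3) and $Ef_m^2\le CV^2$,
$$\begin{aligned}K_{zz}(0,0)&=D^2+O\big(V^2|H|+V^2D^2e^{-\Upsilon^2/2}\big),\\ 
K_{z\theta}(0,0)/\sqrt n&=\rho+O\Big(V\sum_H\sqrt{p_m}+VDe^{-\Upsilon^2/4}\Big).\end{aligned}\tag{5.8}$$
Here $(\sum_H\sqrt{p_m})^2\le|H|\le\omega^2+2$. With (5.5) this gives, for $|z|\le8X$ and $|\theta|\le\alpha\omega/\sqrt n$,
$$K_{zz}=D^2(1+O(VX)),\qquad K_{z\theta}=\sqrt n\,(\rho+O(VDX)),\qquad K_{\theta\theta}=n(1+O(VX)).\tag{5.9}$$
Note that $|\rho|+VDX\le\omega/X$. Taking $\alpha=1$ first, we get $|K_\theta(z,0)|\le C_1\sqrt n\,\omega|z|/X$ with an absolute constant $C_1\ge1$.

Now fix $\alpha=17C_1$ for the rest of the proof. For small $c$, the map $\theta\mapsto\theta-K_\theta(z,\theta)/n$ sends the disc $|\theta|\le\alpha\omega/\sqrt n$ into itself and has Lipschitz constant at most $1/2$. Its fixed point is $\theta(z)$.

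We have $\Lambda''=K_{zz}-K_{z\theta}^2/K_{\theta\theta}$. The first two relations in (5.6) follow from (5.9), (5.5) and $\sqrt n|\theta(z)|\le CD|z|$. The third follows from (5.8), since $X|\rho|\sqrt{p_m}\le\max(1,q_m)$ and $V\sum_H\max(1,q_m)\le2\gamma$.

By the Cauchy–Schwarz inequality, $K_{z\theta}^2\le K_{zz}\,n(1-p(H))$ at the origin. That is, $p(H)K_{zz}(0,0)\le\Lambda''(0)$, which proves the first bound in (5.7). Hence $\sum_Hq_m\le6X^2$. For a heavy cell, (A) with $s=\max(4,\lceil q_m\rceil)$ and $V\Upsilon\le1$ give $\|f_m\|_{q_m}\le s/\Upsilon\le4q_m/\Upsilon$. The second bound follows. ∎

For $|x|<4X$ the map $z\mapsto x+z-\Lambda'(z)$ is a contraction of the disc $|z|\le8X$. So $\Lambda'(z)=x$ has an analytic solution $z(x)$, with $|z(x)|\le2|x|$. For real $x$ it yields a critical point of the concave function $zx-K$. Therefore
$$I_H(x)=xz(x)-\Lambda(z(x)),\qquad I_H'(x)=z(x),\qquad I_H''(x)=1/\Lambda''(z(x)).$$
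With $H=\mathcal H$, (5.6) now gives the analyticity of $M$ and the bound $|M(x)|\le C\delta|x|^3$.

The two versions of $K$ differ by at most two terms $\kappa_m$, which are $O(V|x|)$ at both maximizers. So the two versions of $I_H$ differ by $O(V|x|)$. Thus, for either choice of $H$,
$$x^2/2-I_H(x)=M(x)+O(\gamma x),\qquad0\le x\le X.\tag{5.10}$$

From now on $H=\mathcal H\cup\{1,2\}$. Fix a real $z\in[0,4X]$, put $\theta=\theta(z)$, and define $d\hat P=e^{zT+\theta S}dP/F(z,\theta)$. The cells are independent under $\hat P$, and $\xi_m\sim Poi(\lambda_me^\theta)$ for $m\in H$. Let
$$\psi_m(t,v)=\hat E\exp\{it\zeta_m\mathbf 1\{m\in L\}+ivY_m\},\qquad r^2=t^2+(\sqrt n\,v+\rho t)^2 .$$
By the Cauchy–Schwarz inequality, $nv^2\le D^2r^2$. For given $v$, split $L$ into $L_1=\{m\in L:\ell_m|v|\le1\}$ and $L_2=L\setminus L_1$.

**Lemma 5.3.** There are absolute constants $\varepsilon,c_1>0$ with the following property. Let $B$ be a proper subset of $H$ with $p(B)\le2/3$, and let $|t|\le\varepsilon/\delta$, $|v|\le\pi$. If $D^2p(B)\le2/3$ or $t=0$, then
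$$\prod_{m\notin B}|\psi_m(t,v)|\le Ce^{-c_1r}.$$
The bound remains true if one factor with $m\in L$ is omitted.

**Proof.** For $m\in H$ we have $|\psi_m|=\exp\{-\lambda_me^\theta(1-\cos v)\}\le e^{-\lambda_mv^2/6}$. For $m\in L$, $|\psi_m|$ differs from the same Poisson expression by at most $C(z+|t|)b_m\le C(c+\varepsilon)$. Hence $|\psi_m|\ge1/2$ on $L_1$, and $|\psi_m|\le e^{-1/7}$ on $L_2$.

Put $\Theta=v^2\sum_{L_2}\lambda_m$, so that $\Theta\ge|L_2|$. Choose $j\in H\setminus B$. Since $\lambda_j\ge\lambda_m$ for all $m\in L$, the product over $L_2\cup\{j\}$ is at most
$$\exp\{-(|L_2|+\lambda_jv^2)/7\}\le\exp\{-2\sqrt\Theta/7\}.$$
This settles the case $\Theta\ge\varepsilon r^2$.

Suppose $\Theta<\varepsilon r^2$, and let $\Pi$ be the product over $L_1\cup(H\setminus B)$. Then
$$-\ln\Pi=e^\theta(1-\cos v)\Big(n-np(B)-\sum_{L_2}\lambda_m\Big)-\sum_{L_1}\mathrm{Re}\big(\kappa_m(z+it,\theta+iv)-\kappa_m(z,\theta)\big).$$
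Expand the last sum to second order. The linear terms are purely imaginary. By (5.5), replacing the second derivatives by their values at the origin costs at most
$$CV(X+|t|)(D^2t^2+nv^2)\le C(c+\varepsilon)r^2.$$
Adding the corresponding terms for the cells of $L_2$ costs at most $C\Theta$, since $|t|b_m\le C$. Using (5.9) at the origin and $e^\theta=1+O(VX)$, we obtain
$$-\ln\Pi=\tfrac12D^2t^2+\rho\sqrt n\,tv+n(1-p(B))(1-\cos v)+O((c+\varepsilon)r^2).$$

If $\sqrt n|v|\ge20D|t|$, the main part is at least $(2/(3\pi^2)-1/20)nv^2\ge r^2/120$. Otherwise $t\ne0$, and $|v|\le20V|t|\le20\varepsilon/D^2$. The main part is then at least
$$\tfrac12\big(r^2-p(B)nv^2\big)-nv^4/24\ge r^2/6-C\varepsilon r^2 .$$
For small $\varepsilon$ and $c$ we get $\Pi\le e^{-r^2/200}$ in both cases.

Omitting a factor from $L_1$ costs at most a factor 2. Omitting one from $L_2$ costs at most $e^{1/7}$ in the estimates above. ∎

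Define the finite measure $Q(\cdot)=\hat P(\cdot\cap\{S=0\})/P\{S=0\}$, and let $J$ be its total mass.

**Lemma 5.4.** Put $x=\Lambda'(z)$ and $\varsigma^2=\Lambda''(z)$. Then
$$J=1+O(\delta z),\qquad\sup_y|Q\{T-x\le y\}-J\Phi(y/\varsigma)|\le C\delta .$$

**Proof.** Write $w=(z,\theta)$, $w'=(z+it,\theta+iv)$ and $\psi(t,v)=e^{-itx}F(w')/F(w)$. Let $\beta=K_{z\theta}(w)/K_{\theta\theta}(w)$ and $\partial=\partial_z-\beta\partial_\theta$. By (5.9), $|\beta|\le C\omega/(X\sqrt n)$. Hence
$$|\beta|\le CD/\sqrt n\le CV,\qquad|\beta|X\bar\ell_m\le C\quad(m\in L).\tag{5.11}$$
Let $\pi_m$ be the linear Taylor polynomial of $\partial\kappa_m$ at $w$, evaluated at $w'$. By the choice of $\beta$, the corresponding polynomial of $\partial K$ is $x+it\varsigma^2$. Differentiating the product $F$ therefore gives
$$|(\partial_t-\beta\partial_v)\psi+t\varsigma^2\psi|\le C|\beta|nv^2|\psi|+\sum_{m\in L}d_m\prod_{l\ne m}|\psi_l|,\tag{5.12}$$
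where
$$d_m=e^{-\lambda_me^\theta(1-\cos v)}\,|\partial\varphi_m(w')-\pi_m\varphi_m(w')|/\varphi_m(w).$$

For $m\in L_1$ we have $d_m\le|\partial\kappa_m(w')-\pi_m|$. Taylor's formula, Lemma 5.1 and (5.11) give
$$d_m\le C(1+|t|)\big[Vb_m^2t^2+Vb_m\ell_m(|\beta|t^2+|tv|)+b_m\ell_m\bar\ell_m(|\beta tv|+v^2)\big].$$

For $m\in L_2$ we have $\ell_m|v|>1$ and $\bar\ell_m\le C\ell_m$. We use
$$e^{-\lambda_me^\theta(1-\cos v)}|G_m(\theta+iv)|=G_m(\theta),\qquad G_m'(\theta+iv)=(\xi_m-\lambda_me^{\theta+iv})G_m(\theta+iv).$$
The Cauchy–Schwarz inequality, applied as in Lemma 5.1, gives
$$d_m\le CV+C|\beta|(X+|t|)V(\ell_m+\ell_m^2|v|)+|\pi_m|.$$
Lemma 5.1 at $w$ and (5.11) give $|\pi_m|\le C(1+|t|)V\ell_m|v|$. Hence $d_m\le C(1+|t|)V\lambda_mv^2$.

By (5.4), it follows that
$$\sum_L d_m\le C(1+|t|)V(D^2t^2+nv^2)\le C\delta(1+r)^3 .$$
By Lemma 5.3 with $B=\emptyset$, the right side of (5.12) is then at most $C\delta e^{-c_1r/2}$.

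Fourier inversion gives
$$\Xi(t):=\int e^{it(T-x)}dQ=\frac1{2\pi P\{S=0\}}\int_{-\pi}^\pi\psi(t,v)\,dv .$$
Since $S$ is integer-valued, $\psi$ is periodic in $v$, and $\partial_v\psi$ integrates to zero. So
$$|\Xi'(t)+t\varsigma^2\Xi(t)|\le C\delta e^{-c_2|t|},\qquad|t|\le\varepsilon/\delta .$$
Solving this linear equation yields $|\Xi(t)-Je^{-\varsigma^2t^2/2}|\le C\delta|t|e^{-c_3|t|}$ in the same range.

As a function of $z$, $J=e^{-\Lambda(z)}E^*e^{zT}$. Thus $J(0)=1$ and $J'(z)=-i\,\Xi'(0)=O(\delta)$, which proves the first claim. Assertion 1 of the Appendix gives the second. ∎

**Proof of Theorem 2.1.** It remains to prove (2.5). Put $\gamma_*=\delta+\mathcal E$. By (5.7), $\gamma_*\le(31c+\sqrt c)X$.

*Step 1: the tail of $T$.* For $0\le x\le2X$ take $z=z(x)$. Then
$$dP^*=e^{-I_H(x)}e^{-z(T-x)}dQ.\tag{5.13}$$
Let $\Psi(u)=e^{u^2/2}(1-\Phi(u))$. For $u\ge0$ this function decreases, $\Psi(u)\asymp1/(1+u)$, and $|\Psi'/\Psi|\le C/(1+u)$. Lemma 5.4 and integration by parts give
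$$\int_{T>x}e^{-z(T-x)}dQ=J\Psi(z\varsigma)+O(\delta).$$
By (5.6), $z\varsigma=x(1+O(\delta x+\gamma/X))$. Therefore
$$P^*\{T>x\}=e^{-I_H(x)}\Psi(x)\exp\{O((1+x)\delta+\gamma/X)\}\asymp\frac{e^{-I_H(x)}}{1+x}.\tag{5.14}$$
In view of (5.10), this is (2.5) for $T$.

*Step 2: the deleted cells.* For $m\in H$ let $U_m=|f_m'|$. Put $w_m=e^{C_2}\|f_m\|_{q_m}$ if $m$ is heavy, and $w_m=0$ otherwise. We have $\|G_m(\theta)\|_4\le e^{Cq_m}$. For heavy $m$, Markov's inequality gives $P\{U_m>w_m\}\le e^{-C_2q_m}$. Take $C_2$ large. By Hölder's inequality and (5.2), for $0\le u\le30X$,
$$\hat E\,U_me^{uU_m}\mathbf 1\{U_m>w_m\}\le\|U_me^{uU_m}\|_4\,\|G_m(\theta)\|_4\,P\{U_m>w_m\}^{1/2}\le CV.\tag{5.15}$$
Consequently $\hat Ee^{uU_m}\le e^{uw_m}+CuV\le e^{u(w_m+CV)}$.

Split $H$ into $B_1=\{1\}$, the set $B_2$ of its even indices, and the rest $B_3$. Put $Z_i=\delta+3\sum_{B_i}U_m$ and $R'=\sum_mf_m'$. By (5.3), $|\sum_LEf_m'|\le\delta$. Hence
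$$|R'-T|\le\max_iZ_i,\qquad\hat EZ_i\le C\gamma,\qquad\hat Ee^{uZ_i}\le e^{Cu\gamma}\quad(0\le u\le10X).\tag{5.16}$$

We have $p(B_3)\le p(B_2)\le p(H)/2$. So (5.7) gives $D^2p(B_i)\le2/3$, unless $i=1$ and $D^2p_1>2/3$. Call this the *exceptional case*. In it the indicator in (2.3) equals 1. Also $\rho^2p_1>1/6$, so $q_1\ge X^2/6$. Thus, in the exceptional case,
$$\gamma_*\ge\sqrt V,\qquad\gamma\ge V\max(1,q_1)\ge VX^2/6.\tag{5.17}$$

Let $\mathcal F_i$ be generated by the cells of $B_i$. Lemma 5.3, Fourier inversion and Assertion 2 show that, for every interval $\mathcal I$ of length $a$,
$$\hat P\{S=0\mid\mathcal F_i\}\le\frac C{\sqrt n},\qquad\hat P\{T\in\mathcal I,\ S=0\mid\mathcal F_i\}\le\frac{C(a+\delta)}{\sqrt n}.\tag{5.18}$$
The first bound always holds. The second holds outside the exceptional case.

*Step 3: comparison of $R'$ with $T$.* Let $0\le x\le X$ and $u=1+z(x)$. By (5.13) and (5.16),
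$$|P^*\{R'>x\}-P^*\{T>x\}|\le e^{-I_H(x)}\sum_{i=1}^3\int e^{zZ_i}\mathbf 1\{|T-x|\le Z_i\}\,dQ .$$
Outside the exceptional case, (5.18) bounds the $i$-th integral by
$$C\hat EZ_ie^{zZ_i}\le C(\hat Ee^{2uZ_i}-1)/u\le C(e^{Cu\gamma}-1)/u .$$
In the exceptional case put $a=\delta+3w_1+3\sqrt V\le C\gamma_*$. The set $\{Z_1\le a\}$ contributes at most $Cae^{za}$, by Lemma 5.4. Its complement contributes at most
$$C\hat Ee^{3zU_1}\mathbf 1\{U_1>w_1+\sqrt V\}\le C\sqrt V,$$
by (5.18) and (5.15). In all cases, (5.14) now gives
$$\Big|\frac{P^*\{R'>x\}}{P^*\{T>x\}}-1\Big|\le e^{C(1+x)\gamma_*}-1 .$$
This is the required upper bound for $R'$. It is also the required lower bound if $(1+x)\gamma_*\le c_4$, for a small absolute constant $c_4$.

Suppose next that $c_4/(1+x)<\gamma_*\le1+x$. Put $a=C_3\gamma_*$ with $C_3$ large, and $y=x+a$. For small $c$ we have $y\le2X$. Use the conjugate measure belonging to $z=z(y)$. We claim that
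$$P^*\{T>y,\ Z_i>a\}\le\frac C{C_3}\cdot\frac{e^{-I_H(y)}}{1+y}.\tag{5.19}$$
Outside the exceptional case, apply (5.13) and (5.18). If $z\ge1$, cut $(y,\infty)$ into intervals of length $1/z$; if $z<1$, use the first bound in (5.18). The left side of (5.19) is then at most $Ce^{-I_H(y)}\hat P\{Z_i>a\}/(1+y)$, and (5.16) gives the claim.

In the exceptional case, $Z_1>a$ implies $U_1>a/4\ge w_1$. By (5.15) and the first bound in (5.18), the left side of (5.19) is at most $Ce^{-I_H(y)}V/a$. Now (5.17) gives the claim.

For $C_3$ large, (5.19) and (5.14) yield $P^*\{R'>x\}\ge\frac12P^*\{T>y\}$. We have $I_H(y)-I_H(x)\le2ya\le C(1+x)\gamma_*$ and $1+y\le C(1+x)$. Since $(1+x)\gamma_*>c_4$, constant factors can be absorbed, and
$$P^*\{R'>x\}\ge P^*\{T>x\}\,e^{-C(1+x)\gamma_*}.$$

*Step 4: removing the truncation.* The sum $\sum_{l\ne m}\xi_l$ is Poisson with mean at least $n/2$. Hence $P^*\{f_m''\ne0\}\le CP\{f_m''\ne0\}$. By (5.3),
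$$P^*\Big\{\sum_m f_m\ne R'\Big\}\le C\delta e^{-\Upsilon^2/2}.$$
Steps 1 and 3 give $P^*\{R'>x\}\ge e^{-CX^2}$, and $X\le c\Upsilon$. So the truncation causes a relative error $O(\delta)$. This proves (2.5) when $\gamma_*\le1+x$.

That inequality always holds when $X$ is replaced by $\max(1,x)$. So the logarithm in (2.5) is always $O((1+x)^2)$. Since also $M(x)=O(x^2)$, (2.5) holds when $\gamma_*>1+x$ as well. ∎

**Proof of Corollary 2.1.** Take $X=x$. By (5.7), both $M(x)$ and the right side of (2.5) are $O(x^3/\Upsilon+x)=o(x^2)$. ∎

**Proof of Theorem 2.2.** Take $\Upsilon$ from (2.2) and $X=c\Upsilon$. From $D^2\le CV^2\min(n,N)$ we get $D\sqrt{p_{\max}}\le CV$. For large $W$ and small $c$, this gives $2D^2p_{\max}\le1$ and $q_m\le CV^2X^2\le1$. Hence $\mathcal E=0$.

If $\nu=0$, the bounds of (A) hold for all $s$. The proof above then applies with $f_m'=f_m$ and $f_m''=0$. Cauchy's inequalities give the bound on $\mu_{jn}$.

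Let $\nu>0$, $k=\lceil1/\nu\rceil+3$ and $H=\emptyset$. Put $K^\circ(z,y)=K(z,(y-\rho z)/\sqrt n)$ and $y_m=D|Y_m|/\sqrt n$. At a real saddle point, (5.9) shows that the Hessian of $K^\circ$ is within $O(c)$ of the identity. Its derivatives of order $i\in[3,k]$ are joint cumulants under the conjugate measure. The density of cell $m$ under that measure is at most $2e^{CX(|\zeta_m|+y_m)}$. So these derivatives are bounded by
$$C\sum_m\big(E|\zeta_m|^ie^{CX|\zeta_m|}+Ey_m^ie^{CXy_m}\big)\le CD^2V^{i-2}\le C\delta^{i-2}.$$
The terms with $\zeta_m$ are estimated as in (5.2), using $\mathfrak m_s\le s!(i!)^\nu V^{i-2}\Upsilon^{i-s}$ for $i\le s\le\Upsilon^2$. For the terms with $y_m$ we use $D\bar\ell_m/\sqrt n\le CV$ and $E|Y_m|^ie^{|Y_m|/\bar\ell_m}\le C\ell_m^2\bar\ell_m^{\,i-2}$.

Differentiate the equation $\nabla K^\circ=(x,0)$ repeatedly. By induction, $I^{(i)}$ is a universal polynomial in the entries of the inverse Hessian and in derivatives of $K^\circ$ of orders $i_l\ge3$, with $\sum(i_l-2)=i-2$ in each monomial. Thus $|I^{(k)}|\le C\delta^{k-2}$ on $[0,X]$. Replacing $M$ by its Taylor polynomial of degree $k-1$ therefore costs $Cx^k\delta^{k-2}\le C\delta x$.

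Finally replace $\zeta_m$ by $f_m$. By multilinearity, Hölder's inequality and (5.3), a joint cumulant of order $i\in[2,k]$ at the origin changes by at most
$$C(V^2D^2e^{-\Upsilon^2/2})^{1/i}(D^2V^{i-2})^{1-1/i}\le C\delta e^{-\Upsilon^2/(2k)}.$$
This changes the polynomial by $O(\delta)$ on $[0,X]$, and (2.6) follows. ∎

In the remaining proofs $h_m$, $V$ and $\sigma_N$ are on their original scale.

**Proof of Proposition 2.1.** Let $p_1=p_2=p$, and let all other cells have probability $1/n$. With independent symmetric signs $\epsilon_m$ and a small constant $c_5$, put
$$h_1(k)=q^{1+\nu}\mathbf 1\{k\le np-c_5\sqrt{qnp}\},\qquad h_2=0,\qquad h_m(k)=(a+\epsilon_m)\mathbf 1\{k\ge1\}\quad(m\ge3).$$
We have $P\{h_1(\xi_1)\ne0\}\le e^{-c_5^2q/2}$. Hence (B$_\nu$) holds with a constant $V$. Also, cell 1 contributes less than any negative power of $n$ to $A_N$, $\tau_n$ and $\tilde\sigma_N$.

Direct calculation gives $\sigma_N\asymp\sqrt n$, $D^2\le2$ and $q_1=q_2\asymp q$. Exactly cells 1 and 2 are heavy. Put $\Delta=q^{1+\nu}/\sigma_N$. Then $\Delta=o(x)$ and $\mathcal E\le C\Delta$.

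Conjugate at $y=x-\Delta/2$. With $z'=z(y)/\sigma_N\asymp x/\sqrt n$, we have $K_\theta(z,0)\asymp n(e^{az'}\cosh z'-1)$. Since $K_{\theta\theta}\asymp n$, it follows that $-\theta\asymp\sqrt{q/(np)}=o(1)$, with constants independent of $c_5$. For small $c_5$ we get $\hat E\xi_1\le np-2c_5\sqrt{qnp}$. Hence $\hat P\{h_1(\xi_1)=0\}\le e^{-c_6q}$. By (5.13), (5.14) and (5.18),
$$P\{R_N>A_N+x\sigma_N\}\ge P^*\{T>y,\ h_1(\xi_1)\ne0\}\ge(1-Cxe^{-c_6q})P^*\{T>y\}.$$
Now $I(x)-I(y)\ge x\Delta/4$ and $\Psi(y)\ge\Psi(x)$. The error in (5.14) is $o(x\Delta)$, and $I''(0)-1$ is smaller than any negative power of $n$. So the difference in the statement is at least $x\Delta/5$ for large $n$. Theorem 2.1 bounds it above by $Cx\mathcal E\le Cx\Delta$. ∎

**Verification of Example 2.1.** Here $h_m(\xi_m)\sim Poi(\lambda)$, so (2.8) holds with $V_n=1$. For $s\le N$, using $E\xi_m^{2s}\le(\lambda+2s)^{2s}$,
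$$EY_m^2h_m^s(\xi_m)\le C\lambda(\lambda+2s)^s\le C\lambda\,Eh_m^s(\xi_m).$$
This is the mixed moment condition of Mirakhmedov (2022) with $a=b=1$, which admits any $k_n=o(\sqrt N)$.

Let $Z,Z'$ be independent standard normal variables. Put $Z^*=Z$ if $Z>0$, and $Z^*=-|Z'|$ otherwise. Then $(Y_m,f_m)/\sqrt\lambda$ converges to $(Z,Z^*)$ with all moments. We have
$$\varrho=EZZ^*=\tfrac12+\tfrac1\pi,\qquad EZ^2Z^*=EZ(Z^*)^2=(2\pi)^{-1/2},$$
$$E(Z^*-\varrho Z)^3=-3\varrho(1-\varrho)/\sqrt{2\pi}<0 .$$
Thus $\sigma_N^2\asymp n$, the quantity $\Upsilon_n$ in (1.2) is $N^{9/40}$, and $-\mu_{0n}\asymp N^{-1/2}$. Our Theorem 2.2 applies with $\nu=0$, $V=C\sqrt\lambda$ and $W\asymp\sqrt N$. At $x=N^{1/5}$ the logarithm of the tail ratio is $\mu_{0n}x^3+o(1)\to-\infty$. ∎

**Proof of Theorem 3.1.** Write $\lambda=np_{\min}$ and $h_m=\lambda_m\phi_d(\xi_m/\lambda_m)$. Taylor's formula gives
$$|\phi_d(u)-(u-1)^2|\le C(|u-1|^3+|u-1|^{3+|d|}),$$
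so $\|h_m-Y_m^2/\lambda_m\|_2\le C\lambda_m^{-1/2}$. Hence $|\tau_n|\le CN/n$ and $\tilde\sigma_N^2\le CN$. The quantity $\min_a\mathrm{Var}(h_m-a\xi_m)$ is positive and continuous in $\lambda_m$, and tends to 2 at infinity. So $\sigma_N^2\asymp\tilde\sigma_N^2\asymp N$.

Let $\chi=1$ for $d\le0$, and $\chi(y)=1+y^d/\ln^{1+d}(e+y)$ for $d>0$. Then
$$\phi_d\le C\phi_0\,\chi(\phi_0),\qquad \chi(ty)\le C(1+t)^{|d|}\chi(y)\quad(t\ge0).$$
By Chernoff's inequality, $P\{\lambda_m\phi_0(\xi_m/\lambda_m)>2t\}\le2e^{-t}$. These facts give
$$\|h_m\|_s\le Cs\,\chi(s/\lambda).\tag{5.20}$$
Since $\chi(s/\lambda)^4\le C^s$, we get $E|f_m|^s\le Cs!\,(C\chi(\Upsilon_d^2/\lambda))^{s-4}$ for $4\le s\le\Upsilon_d^2$. Substitution shows that $\Upsilon_d\,\chi(\Upsilon_d^2/\lambda)\le C\sqrt N$. So (A) holds with a constant $V$, $W\asymp\sqrt N$ and $\Upsilon=c\Upsilon_d$. Part (i) follows from Theorem 2.1 and (2.7). The first claim of (ii) follows from Corollary 2.1.

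For the second claim, note that its assumptions force $N/\lambda\to\infty$. Put $k=C_4\lambda(x\sqrt N/\lambda)^{1/(1+d)}$. Then $k/\lambda\to\infty$ and $k=o(x\sqrt N)$. Move each particle, independently with probability $k/n$, to cell $N$, the least probable one. Let $j_m$ be the number moved from cell $m$, and let $\eta'$ be the new frequencies.

Put $Z(\eta)=\sum\lambda_m^{-d}\eta_m^{1+d}=n+d(d+1)CR_N(d)/2$. By convexity and superadditivity of $u^{1+d}$,
$$Z(\eta')\ge Z(\eta)-(1+d)\sum_m\lambda_m^{-d}\eta_m^dj_m+\lambda^{-d}\Big(\sum_mj_m\Big)^{1+d}.$$
By (i), the event $A_N\le CR_N(d)\le CN$ has probability at least $1/3$. On it the middle term has conditional mean $O(k)$. With probability tending to 1, $\sum j_m\ge k/2$ and $\eta_N'\le2k$. So for large $C_4$, with probability at least $1/4$, the statistic at $\eta'$ exceeds $A_N+x\sigma_N$ and $\eta_N'\le2k$.

The vector $\eta'$ is multinomial. On this event, the likelihood ratio of the original law to the new one is at least $(1+k/\lambda)^{-2k}$. Therefore
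$$-\ln P_d(x)\le Ck\ln(N/\lambda)\le Cx^{1/(1+d)}\Upsilon_d^{(1+2d)/(1+d)}=o(x^2).\qquad∎$$

**Proof of Theorem 3.2.** The standardized statistic is unchanged on passing to the kernel $h(k)=(k^{1+d}-k)/d$. We have $h(0)=h(1)=0<h(2)$, and $P\{\xi_m=k\}\ge c\lambda^2$ for $k\le2$. Hence $\min_a\mathrm{Var}(h(\xi_m)-a\xi_m)\ge c\lambda^2$.

For $k\ge2$ we have $h(k)\le C\phi_d(k)$ and $P\{\xi_m=k\}\le\lambda^2/k!$. So (5.20) at intensity 1 gives $Eh^s(\xi_m)\le\lambda^2(Cs\chi(s))^s$. Thus $\sigma_N^2\asymp\tilde\sigma_N^2\asymp n\lambda$. As before, (A) holds with a constant $V$ and $\Upsilon=c\Upsilon_d(n\lambda,1)$. Since $np_{\max}\le1$, we have $\mathcal E=0$, as in the proof of Theorem 2.2. ∎

**Proof of Theorem 4.1.** By Theorem 2.2, it suffices to find an equivalent kernel that has $\sigma_N\asymp\tilde\sigma_N$ and satisfies (B$_0$) with a constant $V$.

Let $\xi\sim Poi(\lambda)$ and $\pi_r=P\{\xi=r\}$. The squared correlation of $\mathbf 1\{\xi=r\}$ and $\xi$ is $\pi_r(r-\lambda)^2/(\lambda(1-\pi_r))$. It is continuous and less than 1. It tends to 0 as $\lambda\to\infty$, and for $r\ge2$ also as $\lambda\to0$. So the indicator itself serves if $r\ge2$ or $n\ge N$.

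If $r\le1$ and $n<N$, use $\mathbf 1\{k=0\}-1+k$ for $r=0$ and $\mathbf 1\{k=1\}-k$ for $r=1$. This changes neither the standardized statistic nor the $\mu_{jn}$. These kernels vanish at 0 and 1, do not vanish at 2, and are bounded in modulus by $k$. As in the preceding proof, $E|f_m|^s\le s!\,C^s\lambda_m^2$ and $Eg_m^2\ge c\lambda_m^2$. ∎

## Appendix

The following inequalities of Esseen are in Petrov (1975), Chapters V and III respectively. Let $Q$ be a finite measure on the line, with mass $J$ and Fourier transform $\Xi$. Let $b>0$. The constant $C$ is absolute.

**Assertion 1.** For every $\varsigma>0$,
$$\sup_y|Q(-\infty,y]-J\Phi(y/\varsigma)|\le C\int_{-b}^b\frac{|\Xi(t)-Je^{-\varsigma^2t^2/2}|}{|t|}\,dt+\frac{CJ}{\varsigma b}.$$

**Assertion 2.** Every interval of length $a$ has $Q$-measure at most $C(a+1/b)\int_{-b}^b|\Xi(t)|\,dt$.

## References

Bartlett, M.S. (1938). The characteristic function of a conditional statistic. *J. London Math. Soc.* 13, 62–67.

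Cramér, H. (1938). Sur un nouveau théorème-limite de la théorie des probabilités. *Actualités Sci. Indust.* 736, 5–23.

Cressie, N. and Read, T.R.C. (1984). Multinomial goodness-of-fit tests. *J. Roy. Statist. Soc. B* 46, 440–464.

Gamboa, F., Klein, T. and Prieur, C. (2012). Conditional large and moderate deviations for sums of discrete random variables. Combinatoric applications. *Bernoulli* 18; arXiv:0707.1461.

Holst, L. (1979). A unified approach to limit theorems for urn models. *J. Appl. Probab.* 16, 154–162.

Ivchenko, G.I. and Mirakhmedov, Sh.A. (1995). Large deviations and intermediate efficiency of decomposable statistics in a multinomial scheme. *Math. Methods Statist.* 4, 294–311.

Klein, T., Lagnoux, A. and Petit, P. (2019). A conditional Berry–Esseen inequality. arXiv:1901.09911.

Linnik, Yu.V. (1961). Limit theorems for sums of independent variables taking into account large deviations. I. *Theory Probab. Appl.* 6, 131–148.

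Liu, H.-L., Liu, S.-H. and Lu, D. (2026). Refined Cramér-type moderate deviations by Stein's method under dependence. arXiv:2610.29078.

Mirakhmedov, S.M. (2020). The probabilities of large deviations for a certain class of statistics associated with multinomial distribution. *ESAIM Probab. Stat.* 24, 581–606.

Mirakhmedov, S.M. (2022). The probabilities of large deviations associated with multinomial distributions. arXiv:2205.03317.

Mirakhmedov, S.M. (2026). Asymptotic approximation for a certain class of statistics associated with generalized urn models. arXiv:2611.30478.

Petrov, V.V. (1975). *Sums of Independent Random Variables.* Springer.

Sirazhdinov, S.Kh., Mirakhmedov, Sh.A. and Ismatullaev, Sh.A. (1989). Probabilities of large deviations for randomized divisible statistics in the multinomial scheme. *Theory Probab. Appl.* 34, 645–657.

Skovgaard, I.M. (1987). Saddlepoint expansions for conditional distributions. *J. Appl. Probab.* 24, 875–887.

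Tikhomirov, A.N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory Probab. Appl.* 25, 790–809.

Vatutin, V.A. and Mikhailov, V.G. (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.* 27, 734–743.

Yu, Z. and Miao, Y. (2025). Moderate deviation principle for the chi-square statistics. arXiv:2508.12380.
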